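# Superlinear FFT-Based Preconditioning for 2-D Toeplitz-Block Least Squares, and Nearly Linear Time 2-D and 3-D Deconvolution for Almost Every Finite Blur

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Level-1 and Level-2 preconditioners of Chan, Nagy and Plemmons leave $O(n)$ outlying singular values on an $n$-by-$n$ image, and in general no circulant preconditioner does better. We show that a product of these same preconditioners does. For $d$-level problems with continuous generating functions and sides comparable to $n$, it leaves $O(n^{d-2})$ outliers, a bounded number in 2-D, provided its Level-1 factors are uniformly invertible. If they are not, no bounded preconditioner leaves $o(n^{d-1})$ outliers. With $N$ unknowns, one application costs $O(N\log N)$ operations.

We then let the Tikhonov parameter $\mu$ tend to zero, for blurs of fixed finite support with zero, reflective, antireflective or free boundaries. For almost every such blur in 2-D, conjugate gradients reach a fixed accuracy in $O(\log^2(1/\mu))$ iterations, whatever the image size. With zero boundaries and large images, Level-1 or Level-2 alone needs $\Omega(1/\mu)$ iterations for almost every blur whose generating function has a zero. For almost every blur we also obtain a direct method, in 2-D and in 3-D, whose cost for accuracy $\epsilon$ is $N$ times a polynomial in $\log(N/(\mu\epsilon))$. Arithmetic is exact, and the constants depend on the blur.

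**Key Words.** Least squares, Toeplitz-block matrix, preconditioned conjugate gradients, proper cluster, regularization, image restoration.

**AMS Subject Classifications.** 65F08, 65F10, 65F22, 15B05.

## 1 Introduction

This paper concerns the least squares problem

$$\min\ \|b-Tx\|^2+\mu^2\|x\|^2, \tag{1}$$

where $T$ is a column of $k$ square $d$-level Toeplitz matrices $T^{(1)},\dots,T^{(k)}$ of order $N\approx n^d$, possibly modified by boundary conditions. All norms are 2-norms. The matrix of the normal equations is $A=T^*T+\mu^2I$. We ask whether FFT-based methods can be as effective for $d\ge2$ as for $d=1$, and whether they can remain so as $\mu\to0$.

For $d=1$, circulant preconditioners give a *proper cluster* under mild hypotheses: only a bounded number of eigenvalues stay away from one [5]. This is the source of the superlinear convergence of the preconditioned conjugate gradient (PCG) method. For $d=2$, Chan, Nagy and Plemmons [4], following T. Chan and Olkin [7], constructed a Level-1 preconditioner, circulant in one level, and a Level-2 preconditioner, circulant in both. They obtained $O(n)$ outliers. Serra Capizzano and Tyrtyshnikov [19, 20] later showed that the order $n^{d-1}$ cannot be improved in general by circulants or by a wide class of other matrix algebras.

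Small values of $\mu$ are a second difficulty. Superfast methods solve (1) when $d=1$ [23]. For $d\ge2$, reflective and antireflective boundaries admit fast direct methods if the blur is symmetric in each coordinate [15, 18]. Nonsymmetric blurs and free boundaries are usually treated iteratively; see, *e.g.*, [8, 14]. For a general blur of fixed support, conjugate gradients cost $O(N/\mu)$ operations per digit. Nested dissection [10] costs $O(N^{3/2})$ in 2-D and $O(N^2)$ in 3-D.

Our starting point is an observation in [4, §6]: Level-2 restorations have artifacts along four edges, and Level-1 restorations along two. In 2-D there are two Level-1 approximations $A_1,A_2$ of $A$, one for each orientation, and each treats correctly the edges that the other misses. If $C$ is the Level-2 approximation, then

$$M=A_1C^{-1}A_2$$

treats all four edges correctly. The remaining error is an interaction between perpendicular edges. We prove that its numerical rank is controlled by the *mean* of the reciprocal of the generating function of $A$. The maximum of this reciprocal can be $\mu^{-2}$, but for almost every finitely supported blur the mean is $O(\log(1/\mu))$.

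Several ingredients have precedents. Strang [21] and Douglas and Howe [9] inverted quarter-plane Toeplitz operators modulo compact operators by means of half-plane inverses, and Theorem 2 is a finite least squares counterpart of their work. The form of $M$ recalls alternating direction factorizations. Reduction to the boundary is the capacitance matrix method [3], used by Bjørstad [1] for the biharmonic equation and by Reeves [17] for images. Low-rank compression by local expansions is the idea of the fast multipole method, and Gillman and Martinsson [11] compress boundary systems for elliptic difference equations. Our estimates in $\mu$ need no ellipticity. They allow the unregularized whole-space and half-space problems to be singular.

In §2 we construct the preconditioner, and in §3 we count its outliers. Section 4 gives the $O(\log^2(1/\mu))$ iteration bound for almost every finite 2-D blur, and the lower bounds for Level-1 and Level-2 alone. Section 5 gives the direct method. Limitations are discussed in §6.

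## 2 Construction of the Product Preconditioner

Let $d\ge2$, let the sides satisfy $n\le n_l\le\gamma n$ with $\gamma$ fixed, and put $N=n_1\cdots n_d$. In each level, $Z^{(a)}$ denotes the shift $(Z^{(a)}u)_\alpha=u_{\alpha-a}$, where the boundary condition supplies the values outside the image. The cyclic shift is $P^a$. The blocks of $T$ and their generating functions are

$$T^{(j)}=\sum_{a\in\mathbb Z^d}t^{(j)}_a\,Z^{(a_1)}\otimes\cdots\otimes Z^{(a_d)},\qquad f_j(\theta)\sim\sum_a t_a^{(j)}e^{ia\cdot\theta}. \tag{2}$$

Put $F=(\sum_j|f_j|^2)^{1/2}$ and $p=F^2+\mu^2$. The *grid* consists of the $\theta\in[0,2\pi)^d$ with $\theta_l\in(2\pi/n_l)\mathbb Z$. We consider two cases.

**The banded case.** Here $t_a^{(j)}=0$ unless all $|a_l|\le w$, where $w\ge1$ and $n\ge6w$. We assume

$$\sum_{j,a}|t^{(j)}_a|\le1,\qquad 0<\mu\le\tfrac12,\qquad\text{and write } L=\log(1/\mu).$$

Each $Z^{(a)}$ has entries of modulus at most 2. It agrees with the zero-boundary shift outside its leading and trailing principal submatrices of order $2w$. This includes zero, reflective and antireflective conditions. It also includes free boundaries, where the first and last $w$ rows are set to zero. The circulant approximation in a level replaces $Z^{(a)}$ by $P^a$, as in Strang [22].

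**The continuous case.** Here the boundary conditions are zero, the $f_j$ are fixed continuous functions, and $\mu\ge0$ is fixed. The circulant approximation is T. Chan's [6], which replaces $Z^{(a)}$ by $(1-|a|/n_l)_+P^a$.

In either case, let $A_l$ be the matrix obtained from $T^*T+\mu^2I$ by approximating each $T^{(j)}$ in every level except the $l$th. Let $C$ be obtained by approximating in all levels. In the continuous case with $d=2$, the matrices $A_1$ and $C$ are the Gram matrices of the Level-1 and Level-2 preconditioners of [4]. Define

$$M=A_1C^{-1}A_2\cdots C^{-1}A_d,\qquad B=M^{-1}AM^{-*}. \tag{3}$$

The *product preconditioner* $B$ approximates $A^{-1}$. It is Hermitian positive definite whenever $A$, $C$ and the $A_l$ are nonsingular.

**Algorithm 1. Application of the product preconditioner.** *This algorithm overwrites $y$ by $By$.*

1. Set $y\leftarrow A_d^{-1}y$. For $l=d-1,\dots,1$, set $y\leftarrow A_l^{-1}Cy$.
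2. Set $y\leftarrow A_1^{-1}Ay$. For $l=2,\dots,d$, set $y\leftarrow A_l^{-1}Cy$.

An FFT in the circulant levels splits $A_l$ into $N/n_l$ matrices of order $n_l$. In the banded case these have bandwidth $O(w)$, and we compute their Cholesky factors. In the continuous case they have displacement rank at most $2k+2$. If such a matrix is positive definite, the Morf–Bitmead–Anderson algorithm writes its inverse as a sum of $O(k)$ products of two triangular Toeplitz matrices in $O(n\log^2n)$ operations [16, Ch. 5].

| Computation | Banded case | Continuous case |
|---|---|---|
| Construction | $N\log N$ | $N\log^2N$ |
| Algorithm 1 | $N\log N$ | $N\log N$ |

Table 1. Order of operations for fixed $d,k,w$.

We write $\operatorname{it}(\epsilon)$, $0<\epsilon\le\frac14$, for the least number of PCG steps that reduces the $A$-norm of every initial error by the factor $\epsilon$. By Greenbaum [12], this equals the least degree of a polynomial $q$ with $q(0)=1$ and $|q|\le\epsilon$ on the spectrum of the preconditioned matrix.

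## 3 Convergence Analysis

In the banded case, $K$ and the constants in $O(\cdot)$ depend only on $d,k,w,\gamma$. Constants $K_f$ may also depend on the blur. Their values may change from line to line.

### 3.1 The Banded Case

Put $G=C^{-1}$. Its eigenvalues are the values of $1/p$ on the grid. The matrices $A$, $A_l$ and $C$ have spectra in $[\mu^2,K]$. In a single level, let $\Pi$ be the coordinate projection onto the first and last $3w$ indices. Let $\Pi_l$ act as $\Pi$ in level $l$ and as the identity in the other levels.

**Lemma 1.** *There are matrices $E_S$, for $\emptyset\ne S\subseteq\{1,\dots,d\}$, such that*

$$A=C+\sum_SE_S,\qquad A_l=C+E_l,\qquad E_S=\Pi_lE_S\Pi_l\quad(l\in S),$$

*where $E_l=E_{\{l\}}$. Each has norm at most $K$ and at most $K$ nonzero entries in a row. Moreover,*

$$A-M=\sum_{\substack{S=\{l_1<\dots<l_m\}\\ m\ge2}}\big(E_S-E_{l_1}GE_{l_2}G\cdots GE_{l_m}\big). \tag{4}$$

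**Proof:** In one level write $Z^{(a)}=P^a+\Delta_a$. The nonzero rows and columns of $\Delta_a$ are among the first and last $2w$. Hence

$$Z^{(a)*}Z^{(a')}=P^{a'-a}+\Delta_{a,a'},\qquad \Delta_{a,a'}=P^{-a}\Delta_{a'}+\Delta_a^*P^{a'}+\Delta_a^*\Delta_{a'}=\Pi\Delta_{a,a'}\Pi .$$

Insert this into the expansion of $T^*T$ given by (2). Let $E_S$ collect the terms having a factor $\Delta_{a,a'}$ in exactly the levels of $S$. Circulant approximation in a level removes these factors from that level, which proves the first assertions. Expanding $M=C(I+GE_1)\cdots(I+GE_d)$ gives (4). □

Each $E_S$ in (4) has only $O(n^{d-2})$ nonzero rows and columns. Each product in (4) contains a factor $\Pi_lG\Pi_{l'}$ with $l\ne l'$. No inverse of a Level-1 matrix occurs, so we only need to study the scalar function $1/p$. Define

$$V=\frac1{(2\pi)^d}\int_{[0,2\pi]^d}\frac{d\theta}{F(\theta)^2+\mu^2+n^{-2}},\qquad\text{so that}\quad \tfrac12\le V\le\mu^{-2}. \tag{5}$$

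**Lemma 2.** *For $l\ne l'$ and every integer $s\ge1$, there is a $d$-level circulant $\hat G$ with*

$$\|G-\hat G\|\le4\mu^{-2}2^{-s},\qquad \operatorname{rank}(\Pi_l\hat G\Pi_{l'})\le Kn^{d-2}Vs .$$

**Proof:** Take $l=1$, $l'=2$ and write $\theta=(x,y,z)$, where $z$ is absent if $d=2$.

*Partition.* For each grid value of $z$, cover the grid values of $x$ from left to right as follows. Let $\xi$ be the first value not yet covered. Let $\rho$ be the minimum of $\sqrt{p(\xi,y,z)}$ over the grid values of $y$, attained at $y_*$. Use the interval

$$[\xi,\xi+h),\qquad h=\max\{\rho/(20w),\ 2\pi/n_1\}.$$

Every grid value $x$ in this interval satisfies $|x-\xi|\le\rho/(20w)$.

*Expansion.* The trigonometric polynomial $p(\cdot,y,z)$ extends to complex $\zeta$ as

$$p(\zeta,y,z)=\sum_jf_j(\zeta,y,z)\overline{f_j(\bar\zeta,y,z)}+\mu^2 .$$

Let $|\zeta-\xi|\le\rho/(10w)$, and note that $\rho<2$. In passing from $\xi$ to $\zeta$ or to $\bar\zeta$, the vector $(f_j)$ changes in norm by at most $e^{w|\zeta-\xi|}-1\le\rho/5$. For every grid value of $y$ it follows that

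$$|p(\zeta,y,z)-p(\xi,y,z)|\le\big(\tfrac25+\tfrac1{25}\big)\,p(\xi,y,z)<\tfrac12\,p(\xi,y,z).$$

Thus $1/p$ is analytic and bounded by $2\mu^{-2}$ on this disc. By Cauchy's estimates, the first $s$ terms of its Taylor series at $\xi$ have error at most $4\mu^{-2}2^{-s}$ on the disc of half the radius. We take the values of these Taylor polynomials on the grid as the eigenvalues of $\hat G$. This proves the norm bound.

*Rank.* The Fourier transform in levels $3,\dots,d$ splits $\Pi_1\hat G\Pi_2$ into blocks indexed by $z$. For fixed $z$, each Taylor term, restricted to its interval, has the form $u(x)v(y)$. Let $C_u,C_v$ be the one-level circulants with eigenvalues $u,v$. The term contributes

$$\Pi C_u\otimes C_v\Pi=(\Pi\otimes C_v\Pi)(\Pi C_u\otimes\Pi), \tag{6}$$

which has rank at most $36w^2$. It remains to show that the number of intervals, summed over $z$, is at most $Kn^{d-2}V$.

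*Counting.* Associate with each interval the box

$$[\xi,\xi+h)\times[y_*,y_*+h)\times\prod_{m\ge3}[z_m,z_m+2\pi/n_m).$$

For fixed $z$ the intervals are disjoint subsets of $[0,4\pi)$, and different $z$ give disjoint cells. Each point of the torus therefore lies in at most two boxes.

A box has diameter at most $Kh$ and volume at least $h^2n^{2-d}/K$. The numbers $F(\xi,y_*,z)$, $\mu$ and $1/n$ are at most $Kh$, and $F$ has Lipschitz constant at most $K$. Hence $F^2+\mu^2+n^{-2}\le Kh^2$ on the box. Each box thus contributes at least $n^{2-d}/K$ to the integral (5), which gives the required count. □

We can now count the outliers. No assumption is made about the zeros of the $f_j$.

**Theorem 1.** *In the banded case, for $0<\delta\le\frac12$, at most*

$$Kn^{d-2}\,V\log\frac1{\mu\delta}$$

*eigenvalues of $BA$ lie outside $[1-\delta,1+\delta]$. All eigenvalues are at least $\mu^{4d}/K$.*

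**Proof:** Put $W=A^{1/2}M^{-1}A^{1/2}$. Then $BA$ is similar to $WW^*$, and

$$W-I=A^{1/2}M^{-1}(A-M)A^{-1/2}. \tag{7}$$

We have $\|M^{-1}\|\le K\mu^{-2d}$ and $\|M\|\le K\mu^{2-2d}$. In each product in (4), replace the first $G$ by the matrix of Lemma 2, with $s=\lceil K\log(1/(\mu\delta))\rceil$. All other factors in (4) and (7) have norms at most $\mu^{-K}$. We obtain

$$W=I+X+Y,\qquad \operatorname{rank}X\le Kn^{d-2}Vs,\qquad\|Y\|\le\delta/3 .$$

The matrix $(I+Y)(I+Y)^*$ is within $\delta$ of $I$. It differs from $WW^*$ by the Hermitian matrix $XW^*+(I+Y)X^*$, whose rank is at most $2\operatorname{rank}X$. The count follows from Weyl's inequalities. The lower bound follows from $\|W^{-1}\|\le\mu^{-2}\|M\|$. □

**Corollary 1.** *In the banded case with $d=2$, PCG with the preconditioner $B$ satisfies*

$$\operatorname{it}(\epsilon)\le K\Big(VL+\sqrt{V\log(1/\epsilon)}\Big).$$

**Proof:** Let $\Gamma=\max\{2,2/\lambda_{\min}(BA)\}$, so that $\log\Gamma\le KL$. Put $h=\sqrt{\log(1/\epsilon)/V}$ and $\delta=e^{-h}/\Gamma$. By Theorem 1 there are $r\le KV(L+h)$ outliers $\lambda_1,\dots,\lambda_r$. With $m=\lceil\log(1/\epsilon)/h\rceil$, take

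$$q(\lambda)=(1-\lambda)^{r+m}\prod_{\nu=1}^r(1-\lambda/\lambda_\nu).$$

This polynomial vanishes at the outliers. On $[1-\delta,1+\delta]$ it is bounded by $\delta^{r+m}\Gamma^r\le e^{-hm}\le\epsilon$. Its degree $2r+m$ satisfies the stated bound. □

### 3.2 The Continuous Case

We need two preliminary facts. First, T. Chan's approximation in a level is the average of the conjugates of a matrix by the cyclic shifts in that level, so it does not increase norms. Replacing the $f_j$ by trigonometric polynomials within $\eta$ therefore changes $A$, $A_l$ and $C$ by $O(\eta)$, uniformly in $n$. Dropping the weights $1-|a|/n_l$ then causes a further change that tends to zero as $n\to\infty$. We call the result a *banded model*. Lemma 1 applies to it, with constants depending on the model, whenever its matrix $C$ is invertible.

Second, suppose that the $f_j$ are trigonometric polynomials of degree $w$ and the boundary conditions are zero. For $y\in\mathbb R^{d-1}$, let $A(y)$ be the one-level normal matrix of order $n_1$ generated by the $f_j(\cdot,y)$, including the term $\mu^2I$. Without the weights, $A_1$ is unitarily similar to the direct sum of the $A(y)$ over grid values of $y$.

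Call a vector $\phi$ on levels $2,\dots,d$ an *$\eta$-wave of frequency $y$* if every zero-boundary or cyclic shift by $a$, with all $|a_l|\le w$, maps $\phi$ to within $\eta\|\phi\|$ of $e^{ia\cdot y}\phi$. Applying (2) and its adjoint term by term gives

$$\|A(v\otimes\phi)-(A(y)v)\otimes\phi\|\le K_f\,\eta\,\|v\|\|\phi\| . \tag{8}$$

**Theorem 2.** *In the continuous case the following are equivalent, as $n\to\infty$.*

*(i) $\liminf\lambda_{\min}(A_l)>0$ for $l=1,\dots,d$.*

*(ii) For large $n$, the matrix $B$ is defined and uniformly bounded, and for every $\delta>0$ only $O(n^{d-2})$ eigenvalues of $BA$ lie outside $[1-\delta,1+\delta]$.*

*(iii) There are uniformly bounded positive semidefinite matrices $B'$ such that only $o(n^{d-1})$ eigenvalues of $B'A$ lie below $\frac12$.*

**Proof:** Assume (i), and fix $\theta$. The Rayleigh quotient of $A_1$ at the vector $(e^{-i\alpha\cdot\theta})_\alpha$ tends to $p(\theta)$. This is clear for a banded model, and follows in general by approximation. Hence $\min p>0$, and $C^{-1}$, $M$, $M^{-1}$ and $B$ are uniformly bounded for large $n$.

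Pass to a close banded model, and approximate its function $1/p$ uniformly by a trigonometric polynomial. The corresponding circulant $\hat G$ has bounded cyclic bandwidth, so $\Pi_l\hat G\Pi_{l'}$ has $O(n^{d-2})$ nonzero rows when $l\ne l'$. By (4), for every $\eta>0$ and all large $n$,

$$A-M=X+Y,\qquad\operatorname{rank}X=O(n^{d-2}),\qquad\|Y\|\le\eta .$$

Choose $c>0$ with $\sigma_{\min}(M)\ge2c$. Taking $\eta=c$ shows that $A$ has only $O(n^{d-2})$ eigenvalues below $c$. Raise them to $c$, and call the result $\tilde A$. This changes $A$, $A^{1/2}$ and $W$ by matrices of rank $O(n^{d-2})$. Identity (7), applied to $\tilde A$, now writes $W-I$ as a matrix of rank $O(n^{d-2})$ plus one of norm $O(\eta)$. Since $BA$ and $WW^*$ have the same eigenvalues, (ii) follows as in Theorem 1.

Clearly (ii) implies (iii).

Assume (iii), with $\|B'\|\le\beta$. Since $A^{1/2}B'A^{1/2}\preceq\beta A$, only $o(n^{d-1})$ eigenvalues of $A$ lie below $c=1/(2\beta)$. Suppose that $\lambda_{\min}(A_1)<c/2$ along a sequence of sizes tending to infinity. Fix a banded model that changes $A$ and $A_1$ by less than $c/10$ for large $n$. For this model, at each such size, there are $y$ and a unit vector $v$ with $v^*A(y)v<0.6c$.

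Place $\lfloor n/h\rfloor^{d-1}$ disjoint cubes of side $h$ in levels $2,\dots,d$. Consider the space of vectors $\phi$ that equal a constant times $e^{-i\alpha\cdot y}$ on each cube and vanish elsewhere. A shift disturbs only entries near the boundaries of the cubes, so every such $\phi$ is an $O(h^{-1/2})$-wave. For a large fixed $h$, (8) shows that the Rayleigh quotient of the original $A$ is below $c$ at every nonzero $v\otimes\phi$. Thus $A$ has at least $\lfloor n/h\rfloor^{d-1}$ eigenvalues below $c$, a contradiction. The other levels are treated in the same way. □

Condition (i) holds if $\mu>0$. It also holds if some $f_j$ is positive, which is the hypothesis of the Level-1 theorem in [4]. In both situations $\|A^{-1}\|$, and hence $\|W^{-1}\|$, is bounded. For $d=2$, the polynomial used in Corollary 1 then bounds the relative error after $\nu$ steps by $K_\delta\delta^\nu$, for every $\delta>0$ and all $n\ge n_0(\delta)$. The convergence is therefore superlinear, as in one dimension.

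## 4 Image Restoration Computations

We return to the banded case. The array $t=t^{(1)}$ is the point spread function (PSF), and we write $f=f_1$. Any further blocks represent other exposures or regularization operators.

### 4.1 The Product Preconditioner

Call $f$ *regular* if its Jacobian, as a map $\mathbb R^d\to\mathbb C\cong\mathbb R^2$, has rank two at each of its zeros.

**Lemma 3.** *(a) If $f$ is regular, then $V\le K_f\min\{L,\log n\}$.*

*(b) For Lebesgue almost every $t\in\mathbb R^{(2w+1)^d}$, the function $f$ is regular.*

*(c) If $k=1$ and $f$ is a product of functions of one variable, then Lemma 2, Theorem 1 and Corollary 1 hold with $L$ in place of $V$.*

**Proof:** (a) Near each zero, $\operatorname{Re}f$ and $\operatorname{Im}f$ can be taken as two of the coordinates. By compactness, the set $\{|f|\le h\}$ has measure at most $K_fh^2$. Each dyadic range of $|f|$ therefore contributes at most $K_f$ to (5), and so does the set $\{|f|\le\mu+1/n\}$. Only $O(\min\{L,\log n\})$ dyadic ranges lie above this threshold.

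(b) If $\theta\notin\{0,\pi\}^d$, then $1$ and $e^{i\theta_l}$ are independent over $\mathbb R$ for some $l$. So $(t,\theta)\mapsto f(\theta)$ is a submersion there. The transversality theorem [13, §2.3] says that a regular value of a smooth family of maps is a regular value of almost every member. Finally, for almost every $t$, the function $f$ does not vanish on the finite set $\{0,\pi\}^d$.

(c) Here $p=u(x)v(y,z)+\mu^2$ with $0\le u,v\le1$. Regard $u$ as a complex variable. On the disc $|u-u_0|\le(u_0+\mu^2)/2$, the function $p$ changes by at most half its value at $u_0$. The Taylor estimate of Lemma 2 therefore holds on $[u_0,\,u_0+(u_0+\mu^2)/4]$, and $O(L)$ such intervals cover $[0,1]$. Group the grid values of $x$ according to the interval containing $u(x)$. Each Taylor term again has the form (6), and there are $O(n^{d-2}Ls)$ terms in all. The proofs of Theorem 1 and Corollary 1 are unchanged. □

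Corollary 1 and Lemma 3 give the main convergence result.

**Theorem 3.** *Let $d=2$, in the banded case. For every PSF with regular generating function, and hence for almost every real PSF, PCG with the product preconditioner satisfies*

$$\operatorname{it}(\epsilon)\le K_f\Big(\log^2(1/\mu)+\sqrt{\log(1/\mu)\log(1/\epsilon)}\Big).$$

*The constant is independent of $n$, $\mu$, $\epsilon$ and the boundary condition. If $k=1$, the same bound holds for every separable PSF, with $K$ in place of $K_f$.*

Regularity is unaffected by scaling, so it also holds for almost every nonnegative PSF with sum one. The separable case includes the truncated Gaussian blur of [4, Example 2].

### 4.2 The Level-1 and Level-2 Preconditioners Alone

Without preconditioning, conjugate gradients need $O(\mu^{-1}\log(1/\epsilon))$ steps. We show that the individual factors of $M$ do not improve this order for typical PSFs with zeros. Such PSFs form a set with nonempty interior. For example, $(1+e^{ix}+e^{iy})/3$ has two regular zeros, and they persist under perturbation.

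**Theorem 4.** *Let $d=2$ and $k=1$, in the banded case with zero boundary conditions. For almost every real PSF whose generating function has a zero, the following hold for all sufficiently small $\mu$.*

*(a) Let $Q$ be $A_1$, $A_2$ or $C$, formed with either Strang's or T. Chan's approximation. If $n\ge K_f\mu^{-4}\log^2(1/\epsilon)$, then PCG for $Q^{-1}A$ has*

$$\operatorname{it}(\epsilon)\ge\mu^{-1}\log(1/\epsilon)/K_f .$$

*(b) Let $Q$ be the two-level circulant whose eigenvalues are the grid values of a positive continuous periodic function $g$, which may depend on $\mu$ but not on $n$. Then $\operatorname{it}(\epsilon)\ge\mu^{-1/2}\log(1/\epsilon)/K_f$ for all sufficiently large $n$.*

**Proof:** *Winding numbers.* For $y\notin\{0,\pi\}$ and $x\ne x'$, the equations $f(x,y)=f(x',y)=0$ impose four independent real linear conditions on $t$. They depend on only three parameters, so the arrays $t$ that satisfy them somewhere form a null set. Similarly, for $y\in\{0,\pi\}$, the equation $f(x,y)=0$ imposes two conditions with one parameter, or one condition if $x\in\{0,\pi\}$.

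Thus, for almost every $t$, the zeros are regular, finite in number, and have distinct $y$-coordinates. As $y$ crosses one of these coordinates, the winding number of $f(\cdot,y)$ changes by the index of the zero, which is $\pm1$. Hence there are $y'$ and $y''$ for which $f(\cdot,y)$ has no zeros and the winding numbers have absolute values $m$ and $m-1$, respectively, for some $m\ge1$.

*An interval of eigenvalues.* We use the splitting theorem [2, Ch. 9]. If a trigonometric polynomial has no zeros and has winding number $\pm m$, then $m$ singular values of its Toeplitz matrix decay exponentially with the order, and the others are bounded away from zero for large orders.

Let $Q(y)$ be the circulant of order $n_1$ with eigenvalues $p(\cdot,y)$. Let $\lambda(y)$ be the $m$th smallest eigenvalue of $Q(y)^{-1}A(y)$. Since $Q(y')\succeq I/K_f$ and $Q(y'')\preceq2I$, we have, for $n\ge K_fL$,

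$$\lambda(y')\le\lambda_-:=K_f\mu^2,\qquad\lambda(y'')\ge\lambda_+:=1/K_f .$$

By continuity, for every $\lambda\in J=[\lambda_-,\lambda_+]$ there are $y$ and $v\ne0$ with $A(y)v=\lambda Q(y)v$.

The vector $\phi_\alpha=e^{-i\alpha y}\sin(\pi\alpha/n_2)$ is an $O(1/n)$-wave. Let $Q$ be $C$ or $A_2$, both of which are circulant in level 1. Then (8) also holds with $Q,Q(y)$ in place of $A,A(y)$, since T. Chan's weights change $Q$ by only $O(1/n)$. Therefore $u=v\otimes\phi$ satisfies $\|(A-\lambda Q)u\|\le K_f\|u\|/n$.

Apply the Hermitian matrix $Q^{-1/2}AQ^{-1/2}$ to $Q^{1/2}u$ and use $Q\succeq\mu^2I$. This shows that $Q^{-1}A$ has an eigenvalue within $\eta=K_f/(n\mu^2)$ of $\lambda$. The case $Q=A_1$ follows by exchanging the levels.

*The iteration count.* Each point of $J$ is now within $2\eta$ of an eigenvalue lying in $J$. Suppose that $q(0)=1$, that $|q|\le\epsilon$ on the spectrum, and that $q$ has degree $\nu\le\mu^{-1}\log(1/\epsilon)$. Markov's inequality gives

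$$\max_J|q|\le\epsilon+\frac{4\eta\nu^2}{\lambda_+-\lambda_-}\max_J|q| .$$

The assumption on $n$ then gives $\max_J|q|\le2\epsilon$. For small $\mu$ we have $\lambda_-\le\lambda_+/4$, and the extremal property of Chebyshev polynomials gives

$$\max_J|q|\ge\exp\big(-3\nu\sqrt{\lambda_-/\lambda_+}\big).$$

Hence $\nu\ge\frac16\sqrt{\lambda_+/\lambda_-}\,\log(1/\epsilon)$, which proves (a).

For (b), let $[g_-,g_+]$ be the range of $p/g$, and let $Q(y)$ now have eigenvalues $g(\cdot,y)$. The minimax principle gives $\lambda(y')\le g_+\lambda_-$ and $\lambda(y'')\ge g_-\lambda_+$. Approximating $g$ uniformly by trigonometric polynomials, we obtain the same residual estimate with $o(1)$ in place of $K_f/n$. So the spectrum becomes dense in $[g_+\lambda_-,g_-\lambda_+]$ as $n\to\infty$, if this interval is nonempty.

Taking $v$ to be a wave as well shows that the spectrum also becomes dense in $[g_-,g_+]$. The endpoint ratios of these two intervals have product $\lambda_+/\lambda_-$. One ratio is therefore at least $1/(K_f\mu)$, and we apply the preceding polynomial argument to that interval. □

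## 5 Regularized Least Squares in Nearly Linear Time

For almost every 3-D PSF, Theorem 1 leaves about $n$ outliers, up to logarithms. This is too many for a short iteration. However, a dense system of order $n$ can be solved in $O(n^3)=O(N)$ operations. We show that the relevant system can also be formed cheaply, by working only on the faces of the image.

Let $U_l$ consist of the nonzero columns of $\Pi_l$, and put $U=[U_1\ \cdots\ U_d]$. By Lemma 1,

$$A=C+UDU^*,\qquad D=D_0+D_1,\qquad D_0=\operatorname{diag}(U_l^*E_lU_l).$$

Here $D_1$ is block diagonal, and its $l$th block is the sum of the $U_l^*E_SU_l$ with $|S|\ge2$ and $\min S=l$. With $H=U^*GU$ and $\Omega=I+HD$, direct multiplication gives

$$\Omega^{-1}=I-U^*A^{-1}UD,\qquad A^{-1}=G-GUD\,\Omega^{-1}U^*G. \tag{9}$$

Let $H_0$ be the block diagonal part of $H$, and put $\Omega_0=I+H_0D_0$. The first identity in (9), applied to each $A_l=C+E_l$, shows that $\Omega_0$ is invertible. Let $H_1$ be the off-diagonal part of $H$, with $G$ replaced in each block by the corresponding $\hat G$ of Lemma 2. Define

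$$\hat\Omega=I+(H_0+H_1)D=\Omega_0+H_0D_1+H_1D .$$

**Algorithm 2. Direct solution of (1).** *Given the Taylor order $s$, this algorithm computes an approximate solution $\hat x$.*

1. Compute $p$ on the grid, the first column of $G$, and the expansions of Lemma 2.
2. Using (6) and the nonzero columns of $D_1$, write $H_0D_1+H_1D=XY$.
3. Form and factor $I+Y\Omega_0^{-1}X$.
4. Set $\hat x=(G-GUD\,\hat\Omega^{-1}U^*G)\,T^*b$, applying $\hat\Omega^{-1}$ by the Woodbury formula.

**Theorem 5.** *In the banded case, let $s=\lceil K\log(1/(\mu\epsilon))\rceil$ with $K$ sufficiently large, and put $r=n^{d-2}Vs$. Algorithm 2 approximates the solution $x$ of (1) with $\|\hat x-x\|\le\epsilon\|x\|$, using*

$$O\big(N\log N+rn^{d-1}\log n+nr^2+r^3\big)$$

*operations. In particular, for every PSF with regular generating function, and hence for almost every real PSF:*

- *if $d=2$, the cost is at most $K_fN\log N$ whenever $\log(1/(\mu\epsilon))\le\sqrt n/\log n$;*
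- *if $d=3$, the cost is at most $K_fN\log^3N\,\log^3(1/(\mu\epsilon))$.*

**Proof:** By (9), $\|\Omega^{-1}\|\le K\mu^{-2}$. By Lemma 2, $\|\hat\Omega-\Omega\|\le K\mu^{-2}2^{-s}$. For the stated $s$, the matrix $\hat\Omega$ is therefore invertible, and so is $I+Y\Omega_0^{-1}X$. Moreover $\|\hat\Omega^{-1}-\Omega^{-1}\|\le K\mu^{-6}2^{-s}$. Since $\|T^*b\|=\|Ax\|\le K\|x\|$, we obtain

$$\|\hat x-x\|\le K\mu^{-10}2^{-s}\|x\|\le\epsilon\|x\| .$$

In Step 1, the transforms and partitions cost $O(N\log N)$. There are $O(r/s)$ intervals. For each interval and each grid value of $y$, inverting the power series of $p$ to $s$ terms costs $O(s^2)$. The total is $O(nrs)=O(nr^2)$. Computing the circulants in (6) costs $O(rn\log n)$.

The $l$th blocks of $H_0$, $D_0$ and $\Omega_0$ are circulant in every level except the $l$th. An FFT of dimension $d-1$ splits them into matrices of order $6w$. Thus $H_0$ and $\Omega_0^{-1}$ can be set up and applied in $O(n^{d-1}\log n)$ operations.

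The matrix $D$ is sparse, and $D_1$ has $O(n^{d-2})$ nonzero columns. In (6), the left factor has at most $36w^2$ nonzero columns and the right factor at most $36w^2$ nonzero rows, each with $O(n)$ nonzero entries. Hence $X$ has $O(r)$ columns and $Y$ has $O(r)$ rows. We keep them in factored form, including the Fourier transforms in the other $d-2$ levels. Each can then be applied in $O(n^{d-1}\log n+nr)$ operations.

Step 3 requires $O(r)$ such applications and a factorization costing $O(r^3)$. Step 4 costs $O(N\log N+nr+r^2)$. This proves the general bound. For regular $f$, Lemma 3 gives $r\le K_fn^{d-2}\log n\,\log(1/(\mu\epsilon))$, and the two special cases follow by substitution. □

Because $\mu$ enters only through its logarithm, the theorem also covers other regularization operators, or none. Include any banded Toeplitz regularization operator among the blocks of $T$, and suppose that $\sigma_{\min}(T)\ge\sigma$ for some $0<\sigma\le1$. With $\mu=\epsilon\sigma$, the solution of (1) differs from that of $\min\|b-Tx\|$ by a relative error of at most $\epsilon^2$. The same bounds therefore hold for the latter problem, with $\sigma$ in place of $\mu$.

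## 6 Final Comments

The exceptional set in Theorems 3 and 5 has measure zero, but it contains important blurs. A centrally symmetric PSF has a real generating function. If that function changes sign, as it does for out-of-focus blur, then it vanishes along curves in 2-D and $V$ is at least of order $\min\{1/\mu,n\}$. Theorem 1 still bounds the number of outliers independently of $n$. For nonseparable blurs of this kind, however, we have not proved a logarithmic dependence on $\mu$.

The constants grow with the support $w$, and $K_f$ deteriorates as a zero becomes degenerate. All counts assume exact arithmetic, and we report no numerical tests. Large outliers can delay conjugate gradients in floating point arithmetic, so a rounding error analysis of both algorithms remains to be done.
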